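# Covariance Decomposition into Sparse Markov and Independence Models without Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzamin and Anandkumar showed that a covariance matrix $J^{-1}-R$, with $J$ and $R$ sparse, can be split into its two components from $\Omega(d^2\log p)$ Gaussian samples. Their theorem requires a *clipped* model: residual entries may occur only on Markov edges of a known maximal weight, and must have the signs of those edges. We extend the theorem so that clipping and mutual incoherence are needed only on a prescribed subset of the variables, which may be empty. Elsewhere the sparse residual has arbitrary support, signs and values, and we impose a rigidity condition on $J$ alone. We verify this condition for weakly coupled lattices and for locally tree-like graphs. For bounded degrees and edge weights bounded below, both graphs are then recovered in polynomial time from $O(\log p)$ samples, with entrywise error $O(\sqrt{\log p/n})$. On cycles and regular graphs of large girth, a lower bound shows that our dependence on the edge strength is optimal up to a constant factor in the exponent.

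## 1 Introduction

A covariance matrix with more variables than samples can be estimated only if it has some structure. A sparse inverse describes conditional independence, while a sparse covariance describes marginal independence. Data may show both effects, as when a network is observed through sensors that interfere in a few pairs. This leads to the model
$$\Sigma=J^{-1}-R,\tag{1}$$
with a sparse Markov component $J$ and a sparse residual $R$. In general neither $\Sigma$ nor $\Sigma^{-1}$ is sparse.

The main theorem of Janzamin and Anandkumar [1, Theorem 2] recovers both components. It assumes that $R_{ij}\ne0$ only where $|J_{ij}|$ attains its largest off-diagonal value $\lambda^*$, and that the two entries then agree in sign. The estimator must be given $\lambda^*$ to within $O(\sqrt{\log p/n})$. This excludes any residual between non-adjacent variables. It also excludes two residual entries on edges of different strengths.

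We use a different source of information. A Markov edge transmits correlation to many further pairs of variables, whereas a residual entry affects one pair. When the graph carries correlation far enough, a sparse residual cannot conceal it.

### Summary of Contributions

First, we prove identifiability with no condition on the weights. If the Markov graph has minimum degree at least three and no short cycles, then $J$ is the unique sparsest Markov component of $\Sigma$ within the degree bounds (Theorem 1).

Second, we extend the guarantees of [1] to models with a set $F$ of *free* variables, whose residual rows need only be sparse (Theorem 2). The case $F=\emptyset$ is the theorem of [1]. When all variables are free, conditions (A.1)–(A.6) of [1] and the knowledge of $\lambda^*$ are replaced by one condition on $J$. Propositions 1 and 2 establish this condition, with constants independent of $p$, for broad families of graphs.

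Third, we bound from below the price that any estimator pays for the absence of clipping (Theorem 3).

### 1.1 Related Works

**Markov plus independence models.** Choi, Chandrasekaran and Willsky [2] combined the two kinds of sparsity in multiresolution models. The closest work to ours is [1]. Our last step is its convex program with some entries held fixed, and we analyze that step by the primal-dual witness argument of [1, 3]. We know of no earlier recovery guarantee for (1) with an arbitrary sparse residual.

**Sparse graphical models.** For $R=0$, incoherence has been removed in several ways [4, 5, 6]. These methods need $\Sigma^{-1}$ to be sparse. Searching over neighborhoods appears in [5, 7], and shortening the search by correlation screening is due to [7].

**Perturbed graphical models.** Unknown diagonal perturbations are studied for trees in [8] and for general graphs in [9], with recovery up to an equivalence class. Low-rank perturbations are studied in [10, 11].

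**Instruments and sparse dependencies.** Using distant variables as instruments is the idea behind the extended Yule–Walker equations [12]. Regression with an unknown set of invalid instruments is treated in [13]. Identifying a matrix through the sparsest vectors it generates is familiar from dictionary learning [14]. Our propagation lemma is a quantitative form of the unique-neighbor argument for expander codes [15] and of zero forcing [16].

## 2 Preliminaries and Problem Statement

**Notation.** Let $V=\{1,\dots,p\}$. We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_0$ for the number of nonzero entries, and $|||\cdot|||_\infty$ for the largest absolute row sum. Column $j$ of a matrix $M$ is $M_j$.

### 2.1 The Model

In (1), $J$ and $\Sigma$ are positive definite and $R$ is symmetric. These are $J_M^*$, $\Sigma^*$ and $\Sigma_R^*$ in [1]. Put $W=J^{-1}$. Counting the diagonal, each row of $J$ has at most $d$ nonzero entries and each row of $R$ has at most $k$, where $k\ge1$. Throughout,
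$$s=(d+1)(kd+1).$$

Let $G$ be the graph of $J$. Distances are measured in $G$. The neighbors of $j$ form the set $N(j)$, and $N[j]=N(j)\cup\{j\}$. The normalized column $v^{(j)}=J_j/J_{jj}$ has support $N[j]$ and satisfies
$$Wv^{(j)}=e_j/J_{jj},\qquad \Sigma v^{(j)}=e_j/J_{jj}-Rv^{(j)}.\tag{2}$$
Thus $\Sigma v^{(j)}$ has at most $kd+1$ nonzero entries, whatever the values in $R$.

### 2.2 Problem Statement

The *decomposition problem* asks whether $\Sigma$ determines $(J,R)$. In the *estimation problem* we are given the sample covariance $\widehat\Sigma$ of $n$ independent draws from $\mathcal N(0,\Sigma)$. We seek estimates that are accurate entrywise and have the correct signed supports.

The estimator is also given a partition $V=F\cup V_0$, where clipping is assumed only within $V_0$. A pair is *free* if it has an endpoint in $F$. Let $\bar F$ be the set of nodes within distance $4k+1$ of $F$.

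Finally, the estimator is given $d$, $k$ and the constants in the assumptions below. These include bounds $K\ge1$ and $0<\theta\le\bar\theta<1$, which need not be tight. Define
$$\mathcal B_j=\{v\in\mathbb R^p:\ v_j=1,\ \|v\|_1\le K,\ |v_l|\in\{0\}\cup[\theta,\bar\theta]\text{ for }l\ne j\}.$$
A node $j$ is *admissible* if it has a neighbor, $J_{jj}\le K$ and $v^{(j)}\in\mathcal B_j$.

## 3 Analysis under Exact Statistics

### 3.1 Conditions for Unique Decomposition

Without clipping, some condition on $G$ is unavoidable. For example, a connected component with at most $k$ nodes can be described equally well by a residual.

For an integer $d_0\ge3$, which will be a lower bound on degrees, let $r$ be the least integer with
$$(d_0-1)^r\ge s+2.\tag{3}$$
Then $r=O(\log(kd)/\log d_0)$.

### 3.2 Guarantees and Main Results

**Theorem 1 (Uniqueness).** *Suppose that $G$ has minimum degree at least $d_0\ge3$ and no cycle of length at most $8r+8$. Let $\Sigma=\tilde J^{-1}-\tilde R$ be a decomposition with $\tilde J\succ0$ and the same row bounds $d$ and $k$. Then either $(\tilde J,\tilde R)=(J,R)$, or $\tilde J$ has strictly more edges than $J$.*

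*Proof.* See Appendix B. ∎

## 4 Sample Analysis of the Algorithm

### 4.1 Estimation Procedure

The constant $\mu$ is introduced in Section 4.2. The parameters $\delta,\gamma,\gamma',\lambda$ are set in Section 4.3.

**Step 1: neighborhoods.** At a node $j$, go through the sign patterns of vectors in $\mathcal B_j$ with at most $d$ nonzero entries, in order of increasing support size. The vectors with a given pattern form a polytope of dimension less than $d$. On it, impose the $p$ constraints
$$|(\widehat\Sigma v)_i|\le K\delta,\qquad i\in V.$$
While the constraints are infeasible, find a minimal infeasible subfamily and delete it. By Helly's theorem, this subfamily has at most $d$ members. Accept the pattern if feasibility is reached within $kd+1$ deletion rounds. Let $\hat v^{(j)}$ be any feasible point for the first accepted pattern.

Run this at the nodes of $F$, then at the neighbors found, and so on up to distance $4k+1$.

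**Step 2: scales.** For each $j\in F$, find a vector $x$ supported within distance $4k+2$ of $j$, with $\|x\|_0\le k$ and $\|x\|_\infty\le2K$, such that
$$|\langle\hat v^{(l)},\widehat\Sigma_j+x\rangle|\le3K^2\delta/\mu\quad\text{whenever }1\le\operatorname{dist}(l,j)\le4k+1.\tag{4}$$
Distances here are those found in Step 1. Set
$$\check J_j=\hat v^{(j)}/\langle\hat v^{(j)},\widehat\Sigma_j+x\rangle.$$
Extend $\check J$ symmetrically to all free pairs, using the column of smaller index when both endpoints lie in $F$.

**Step 3: remaining entries.** Let $\widehat J$ solve
$$\min_{M\succ0}\ \langle\widehat\Sigma,M\rangle-\log\det M+\gamma\sum_{i\ne j\in V_0}|M_{ij}|,\tag{5}$$
subject to $M=\check J$ on the free pairs and $|M_{ij}|\le\lambda$ for distinct $i,j\in V_0$. Obtain $\widehat R$ by soft thresholding $\widehat J^{-1}-\widehat\Sigma$, at level $\gamma$ on $V_0\times V_0$ and at level $\gamma'$ on the free pairs.

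### 4.2 Assumptions under Sample Statistics

**(A.0) Boundedness.** $|||W|||_\infty\le K$ and $\max_i\Sigma_{ii}\le K$.

The next conditions are those of [1], restricted to $V_0$. Split $V_0\times V_0$ into the support $S_R$ of $R$, the rest $S$ of the support of $J$, and the remaining pairs $S_0$. Let $\Gamma=W\otimes W$.

**(A.1)–(A.3) Clipping on $V_0$.** There is a known $\lambda^*>0$ with the following properties. The diagonal of $R$ vanishes on $V_0$. For distinct $i,j\in V_0$ we have $|J_{ij}|\le\lambda^*$, and $R_{ij}\ne0$ implies $J_{ij}=\lambda^*\operatorname{sign}(R_{ij})$.

**(A.4) Incoherence on $V_0$.** We have $|||\Gamma_{SS}^{-1}\Gamma_{SS_R}|||_\infty<1/4$ and, for some $\alpha\in(0,1]$,
$$\max\big\{|||\Gamma_{S_0S}\Gamma_{SS}^{-1}|||_\infty,\ |||\Gamma_{S_0S}\Gamma_{SS}^{-1}\Gamma_{SS_R}-\Gamma_{S_0S_R}|||_\infty\big\}\le1-\alpha.$$

**(A.5) Covariance control on $V_0$.** For some $m>4$,
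$$|||\Gamma_{SS}^{-1}|||_\infty\le K_{SS}\le\frac{(m-4)\alpha}{4(m-(m-1)\alpha)}.$$

If $V_0=\emptyset$, then (A.1)–(A.5) are vacuous and we put $\alpha=K_{SS}=1$ and $m=8$.

**(B) Rigidity near $F$.** For some $\mu\in(0,1]$, every node of $\bar F$ is $\mu$-rigid in the following sense.

**Definition 1.** An admissible node $j$ is *$\mu$-rigid* if, for every $v\in\mathcal B_j$ with $\|v\|_0\le\|v^{(j)}\|_0$, the vector $W(v-v^{(j)})$ has more than $s$ entries of magnitude at least $\mu\|v-v^{(j)}\|_\infty$.

Rigidity says that a wrong column disturbs more covariances than a sparse residual can repair. It involves $R$ only through $k$.

#### 4.2.1 Examples: Lattices and Locally Tree-Like Graphs

In this subsection all nodes are admissible. Let
$$\omega=\max_i\sum_{l\ne i}|W_{il}|/W_{ii}.$$
Call $j$ *exposed* if, for every set $U$ of at most $s$ nodes that meets $N(j)$, some node outside $U\cup N(j)$ has exactly one neighbor in $U$. By a *lattice* we mean a Cayley graph of $\mathbb Z^D$ with a finite symmetric generating set.

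**Proposition 1.** *If $4\bar\theta\omega\le\theta$, every exposed node is $\mu$-rigid with $\mu=\frac14(\theta/K)^{s+1}$. A node is exposed whenever its ball of radius $2s+1$ is isomorphic, as a rooted graph, to such a ball in a lattice or in a tree without leaves.*

This covers long cycles, large tori, and the interiors of grids and banded graphs, with arbitrary edge signs. If $J$ has constant diagonal, a Neumann series shows that $8d\bar\theta^2\le\theta$ implies the weight condition.

On graphs that branch, the constant is much better and the edge weights need not be comparable.

**Proposition 2.** *Suppose that the ball of radius $2r+5$ around $j$ induces a tree, all of whose nodes have degree at least $d_0\ge3$ in $G$. Suppose also that either (i) $\bar\theta\omega\le1/2$, or (ii) $d\le2d_0-3$. Then $j$ is $\mu$-rigid with*
$$\mu=\frac{1-\bar\theta^2}{4K^3}\Big(\frac\theta K\Big)^{r+2}.$$

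Case (ii) includes regular graphs of degree at least four and does not require weak coupling. Both propositions are proved in Appendix D.

### 4.3 Guarantees and Main Results

Put $\Lambda=k/(\theta\mu^2)$ if $F\ne\emptyset$, and $\Lambda=1$ otherwise. Fix $\tau>2$ and set
$$\delta=C_0\sqrt{\tau\log p/n},\qquad \eta=C_1\Lambda\delta,\qquad \gamma=m\eta/\alpha,$$
$$\varrho=4K_{SS}(\eta+\gamma),\qquad \lambda=\lambda^*+\varrho,\qquad \gamma'=K^2\varrho+2\eta.$$

**Theorem 2.** *There are constants $C_0,C_1,C$, depending only on $K,K_{SS},\alpha,m$, for which the following holds. Assume (A.0)–(A.5) and (B), and let*
$$n\ge C\Lambda^2d^2\,\tau\log p,\qquad \varepsilon_n=C\Lambda\sqrt{\tau\log p/n}.$$
*Suppose that $|R_{ij}|>\varepsilon_n$ on $S_R$. Then, with probability at least $1-4p^{2-\tau}$:*

*a) $\widehat J\succ0$, the supports of $\widehat J$ and $\widehat R$ lie in those of $J$ and $R$, and*
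$$\|\widehat J-J\|_\infty\le\varepsilon_n,\qquad\|\widehat R-R\|_\infty\le\varepsilon_n.$$

*b) If all nonzero entries of $R$ exceed $\varepsilon_n$ in magnitude, then $\operatorname{sign}\widehat R=\operatorname{sign}R$.*

*c) If all nonzero entries of $J$ exceed $\varepsilon_n$ in magnitude, then $\operatorname{sign}\widehat J=\operatorname{sign}J$.*

*Proof.* See Appendix C. ∎

**Remarks.**

1. **Running time.** The search in Step 1 can be restricted so that Steps 1 and 2 take time $f\cdot p^{O(1)}$. Here $f$ depends only on $d,k,K,\theta,\mu$, and the exponent is absolute. Step 3 is convex.
2. **Growing degree.** If $F=V$, $R$ has zero diagonal and $4\bar\theta\omega\le\theta$, then time $p^{O(k)}$ suffices for every $d$. Both remarks are proved in Appendix C.4.

## 5 Discussions and Extension

### 5.1 The Clipped Model

If $F=\emptyset$, condition (B) is vacuous and (5) is the primal program of [1]. Since $\Sigma_{ii}=W_{ii}$, we may take $K=\max(1,K_M)$, where $K_M=|||W|||_\infty$ is a constant of [1]. We recover the sample size, error bounds and sign consistency of [1, Theorem 2]. The eigenvalue condition (A.6) of that paper serves only to make the fitted overall covariance positive definite, and is not used here.

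### 5.2 Arbitrary Sparse Residuals

Taking $F=V$ gives the following.

**Corollary 1.** *Assume (A.0), and suppose that every node satisfies the hypotheses of Proposition 1 or 2. If $n\ge C\Lambda^2d^2\tau\log p$, then conclusions (a)–(c) hold with probability at least $1-4p^{2-\tau}$, whatever the support, signs and values of $R$. The factor $\Lambda$ does not depend on $p$.*

The residual may have a nonzero diagonal, so sparse correlated measurement noise is included.

In Proposition 2, suppose that $K$ and $1/(1-\bar\theta)$ are bounded, and that $d$, $k$ and $1/\theta$ are polynomial in $d_0$. Then $r=O(1)$. Constant girth and $d^{O(1)}\log p$ samples therefore suffice, even when the residual graph is much denser than the Markov graph.

### 5.3 The Price of Removing Clipping

**Theorem 3.** *Let $G$ have $p\ge16$ nodes, with degrees between $1$ and $d-1$. Suppose that every ball of radius $r_0$ has at most $k$ nodes, and let $\theta\le1/(100d)$.*

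*There is a family of models (1) with Markov graph $G$ that satisfy (A.0) and $4\bar\theta\omega\le\theta$, and whose nodes are all admissible, with $K=5$ and $\bar\theta=4\theta$. For every estimator, some model in the family has*
$$\|\widehat J-J\|_\infty\ge c\min\Big\{1,\ (2\theta d)^{-(r_0+1)}\sqrt{\log p/n}\Big\}$$
*with probability at least $1/2$. Here $c>0$ is absolute. The same bound holds for estimating $R$.*

*Proof.* See Appendix E. ∎

Take $\theta\le1/(100d^2)$. On a long cycle we may use $r_0=\lfloor(k-1)/2\rfloor$, and on a regular graph $r_0=\lfloor\log_dk\rfloor$. Together, Theorems 2 and 3 then determine the best possible factor in front of $\sqrt{\log p/n}$:

- it is $\theta^{-\Theta(k)}$ on long cycles;
- it is $\theta^{-\Theta(1+\log_dk)}$ on regular graphs of degree at least three and large girth.

## 6 Proof Outline

By (2), the true column satisfies all but $kd+1$ constraints of Step 1. Conversely, any accepted vector $v$ makes $Wv$ small outside a few rows. Rigidity then forces $v$ to be close to $v^{(j)}$.

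Rigidity also implies that $W_j$ is far from every sparse vector. A change of scale therefore cannot be absorbed into $R$, which justifies Step 2. The errors of these two steps enter (5) as additional entrywise noise.

To prove rigidity, observe that $z=W(v-v^{(j)})$ solves $(Jz)_w=0$ at all but a few nodes. Each such equation passes a large value of $z$ from one node to another. The graph conditions ensure that this process keeps reaching new nodes.

## 7 Conclusion

On lattices and locally tree-like graphs, the Markov and independence components can be separated without any relation between their entries. Several questions remain. Rigidity is sufficient, but we have not shown it to be necessary. The partition $V=F\cup V_0$ must be specified in advance. Our running time is exponential in $k$, and in general also in $d$. Finally, the upper and lower bounds agree only up to a constant factor in the exponent.

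# Appendix

## A Propagation of Large Entries

A *branch at $b$* is the set of endpoints of the non-backtracking walks of lengths $1,\dots,2r+2$ that leave $b$ along a prescribed edge.

**Lemma 1.** *Suppose that every $v^{(w)}$ has $\ell_1$ norm at most $K$ and nonzero entries of magnitude at least $\theta$. Let $z\in\mathbb R^p$.*

*(i) If $(Jz)_w=0$ and $a\in N(w)$, then some $b\in N[w]\setminus\{a\}$ has $|z_b|\ge(\theta/K)|z_a|$.*

*(ii) Suppose that the walks defining a branch at $b$ end at distinct nodes of degree at least $d_0$, and that $Jz$ vanishes on the branch. Then $|z_i|\ge(\theta/K)^{r+1}|z_b|$ for at least $(d_0-1)^r$ nodes $i$ of the branch.*

*Proof.* In (i) we have $\langle v^{(w)},z\rangle=0$, so $\theta|z_a|\le K\max_{b\in N[w]\setminus\{a\}}|z_b|$.

For (ii), induct on $r\ge0$. Let $w$ be the first node of the branch. By (i), some node $b'$, equal to $w$ or to a child of $w$, has $|z_{b'}|\ge(\theta/K)|z_b|$. This settles $r=0$. For $r\ge1$, apply the case $r-1$ at $b'$ along the edge to each of its at least $d_0-1$ children. These shorter branches are disjoint and lie in the original one. ∎

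## B Proof of Theorem 1

Lemma 1 applies to any fixed $J$ with suitable $\theta,K>0$. We first claim that
$$2\le\|u\|_0\le s\ \text{ and }\ u_a\ne0\quad\Longrightarrow\quad\|Ju\|_0>|N[a]|.\tag{6}$$
Since $u^TJu>0$, the supports of $u$ and $Ju$ intersect. So we can choose $b\ne a$ with $u_b\ne0$ such that $Ju$ is nonzero at $a$ or at $b$.

By Lemma 1(ii) and (3), every branch at $a$ or $b$ meets the support of $Ju$. If $a$ and $b$ are connected, discard the two branches that begin along a fixed shortest path between them. By the girth condition, the remaining branches are pairwise disjoint and avoid $a$ and $b$. Hence $\|Ju\|_0\ge(|N(a)|-1)+2+1$, which proves (6).

In particular, every column of $W$ has more than $s$ nonzero entries, because $JW_j=e_j$ and $G$ has no isolated node.

Now let $Q=W\tilde J=I+(R-\tilde R)\tilde J$. Its columns have at most $2kd+1\le s$ nonzero entries, and $\tilde J=JQ$. As $Q$ is invertible, some permutation $\pi$ has $q_j:=Q_{\pi(j)j}\ne0$ for all $j$. By (6), $\|\tilde J_j\|_0\ge|N[\pi(j)]|$, with equality only if $Q_j=q_je_{\pi(j)}$.

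Suppose that $\tilde J$ has no more edges than $J$. Summing over $j$ forces equality throughout, so $\tilde J_{ij}=q_jJ_{i\pi(j)}$. A positive definite matrix has $|M_{ij}|<\sqrt{M_{ii}M_{jj}}$ for $i\ne j$. If $\pi$ were not the identity, we would obtain
$$\prod_j\tilde J_{jj}=\prod_j|q_jJ_{j\pi(j)}|<\prod_j|q_j|J_{\pi(j)\pi(j)}=\prod_j|\tilde J_{\pi(j)j}|\le\prod_j\tilde J_{jj}.$$
Thus $Q$ is diagonal and $R-\tilde R=(I-Q^{-1})W$. The rows of the left side have at most $2k$ nonzero entries, while those of $W$ have more. Therefore $Q=I$. ∎

## C Proof of Theorem 2

Implicit constants depend only on $K,K_{SS},\alpha,m$. Let $E=\widehat\Sigma-\Sigma$. For suitable $C_0$, Bernstein's inequality and a union bound give $\|E\|_\infty\le\delta$ with probability at least $1-4p^{2-\tau}$ (see [3, Lemma 1]). We work on this event.

By taking $C$ large, we may assume that $d\Lambda\delta$ is below any fixed constant. Since $W_{jj}J_{jj}\ge1$, an admissible node has $J_{jj},W_{jj}\in[1/K,K]$.

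### C.1 Neighborhoods

Let $j\in\bar F$. By (2), $v^{(j)}$ violates at most $kd+1$ constraints of Step 1. For its sign pattern, every infeasible subfamily contains one of these constraints. That pattern is therefore accepted, and so $\|\hat v^{(j)}\|_0\le\|v^{(j)}\|_0$.

Now
$$W(\hat v^{(j)}-v^{(j)})=\widehat\Sigma\hat v^{(j)}-E\hat v^{(j)}+R\hat v^{(j)}-e_j/J_{jj}.$$
The first term exceeds $K\delta$ in magnitude on at most $d(kd+1)$ rows. The second never does. The last two are supported on at most $kd+1$ rows. Thus at most $s$ entries exceed $2K\delta$, and rigidity yields
$$\|\hat v^{(j)}-v^{(j)}\|_\infty\le2K\delta/\mu<\theta.\tag{7}$$
Both vectors lie in $\mathcal B_j$, so their supports coincide. By induction on the distance from $F$, Step 1 visits exactly $\bar F$.

### C.2 Scales

Let $j\in F$. We have $\|R\|_\infty\le\|W\|_\infty+\|\Sigma\|_\infty\le2K$. Take for $x$ the restriction of $R_j$ to the ball of radius $4k+2$. The inner product in (4) then equals
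$$\langle\hat v^{(l)}-v^{(l)},W_j\rangle+\langle\hat v^{(l)},E_j\rangle,$$
which has magnitude at most $3K^2\delta/\mu$. So Step 2 is feasible.

Now let $x$ be any feasible vector and put $z=x-R_j$. Then $\|z\|_0\le2k$, $\|z\|_1\le4kK$ and $\widehat\Sigma_j+x=W_j+z+E_j$. By (7), for $\operatorname{dist}(l,j)\le4k+1$,
$$\langle\hat v^{(l)},\widehat\Sigma_j+x\rangle=\frac{\mathbf 1\{l=j\}+(Jz)_l}{J_{ll}}+O(k\delta/\mu).\tag{8}$$
Hence $(Jz)_l=O(k\delta/\mu)$ for all such $l\ne j$. It remains to bound $t=(Jz)_j$.

Join two nodes of $\operatorname{supp}(z)\cup\{j\}$ when their distance is at most two. Let $U$ be the component of $j$, and let $z'$ be the restriction of $z$ to $U$. The set $U$ lies within distance $4k$ of $j$. Moreover, $Jz'$ equals $Jz$ at nodes within distance one of $U$ and vanishes elsewhere. Thus $\|Jz'-te_j\|_\infty=O(k\delta/\mu)$. Multiplying by $W$ gives
$$\|z'-tW_j\|_\infty=O(k\delta/\mu).$$

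Apply rigidity to $v=e_j$. Since $\|e_j-v^{(j)}\|_\infty\ge\theta$, at least $s>2k$ entries of $W_j$ have magnitude at least $\mu\theta$. The vector $z'$ vanishes at one of them, so $t=O(\Lambda\delta)$.

By (8), the denominator of $\check J_j$ is $1/J_{jj}+O(\Lambda\delta)$. With (7), this shows that $\check J$ has the correct support and entrywise error $O(\Lambda\delta)$ on the free pairs.

### C.3 Primal-Dual Witness

Let $\Delta^F$ equal $\check J-J$ on the free pairs and zero elsewhere. Choose $C_1$ so that $\delta+K^2\|\Delta^F\|_\infty\le\eta$.

Consider symmetric matrices $\Delta^0$ supported on $S\cup S_R$, with $\Delta^0_{S_R}=\varrho\operatorname{sign}(J_{S_R})$ and $\|\Delta^0_S\|_\infty\le\varrho$. Put $\Delta=\Delta^F+\Delta^0$. Its rows have at most $d$ nonzero entries, each $O(\eta)$. Therefore $|||W\Delta|||_\infty\le1/2$ and $J+\Delta\succ0$. The Neumann series gives
$$\|(J+\Delta)^{-1}-W+W\Delta W\|_\infty\le2K^3d\|\Delta\|_\infty^2\le\eta.$$
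Consequently
$$Y:=(J+\Delta)^{-1}-\widehat\Sigma=R-W\Delta^0W+H,\qquad\|H\|_\infty\le2\eta,\tag{9}$$
where $H$ is continuous in $\Delta^0$. In particular, $\|Y-R\|_\infty\le\gamma'$.

*The set $S$.* Consider the set-valued map
$$\Delta^0_S\mapsto\Gamma_{SS}^{-1}\big(H_S-\gamma Z_S-\Gamma_{SS_R}\Delta^0_{S_R}\big),$$
where $Z$ ranges over the symmetric subgradients of the off-diagonal $\ell_1$ norm at $J+\Delta$. It preserves symmetry, has a closed graph, and has nonempty compact convex values. These values have norm at most $K_{SS}(2\eta+\gamma)+\varrho/4\le\varrho$. Kakutani's theorem gives a fixed point, which we use from now on. There $Y_S=\gamma Z_S$.

*The set $S_0$.* Substituting the fixed point in (9) gives
$$Y_{S_0}=H_{S_0}-\Gamma_{S_0S}\Gamma_{SS}^{-1}(H_S-\gamma Z_S)+(\Gamma_{S_0S}\Gamma_{SS}^{-1}\Gamma_{SS_R}-\Gamma_{S_0S_R})\Delta^0_{S_R}.$$
By (A.5) and $\eta=\alpha\gamma/m$,
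$$(1-\alpha)\varrho\le4K_{SS}\frac{m-(m-1)\alpha}{m}\gamma\le\frac{(m-4)\alpha}{m}\gamma.$$
Then (A.4) yields $\|Y_{S_0}\|_\infty\le4\eta+(1-\alpha)\gamma+(1-\alpha)\varrho\le\gamma$.

*The set $S_R$.* Take $C$ so that $\varepsilon_n\ge\gamma+2\gamma'$. On $S_R$, the entries of $Y$ then exceed $\gamma$ in magnitude and have the signs of $J$, while $|(J+\Delta)_{ij}|=\lambda$. The other off-diagonal entries of $J+\Delta$ within $V_0$ have magnitude at most $\lambda$.

These are the optimality conditions of (5); the equality constraints absorb $Y$ on the free pairs. Strict convexity gives $\widehat J=J+\Delta$.

We have shown that $|Y_{ij}|$ is at most the thresholding level wherever $R_{ij}=0$. Hence $\widehat R$ has no false entries. Finally,
$$\|\widehat J-J\|_\infty\le\max(\eta,\varrho)\le\varepsilon_n,\qquad\|\widehat R-R\|_\infty\le\gamma'+\max(\gamma,\gamma')\le\varepsilon_n.$$
This proves (a), and (b) and (c) follow. ∎

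### C.4 Running Time

The proof remains valid if Step 1 searches any list of patterns that contains the true one.

For Remark 1, let $h=\mu\theta/(4K)$, so that $\delta\le h/2$. Link $a$ and $b$ if some row $i$ has $|\widehat\Sigma_{ia}|\ge h$ and $|\widehat\Sigma_{ib}|\ge h$. Each row of $\widehat\Sigma$ has at most $k+2K/h$ such entries. So every node has at most $(k+2K/h)^2$ links.

We claim that $N[j]$ is connected by links for each $j\in\bar F$. Otherwise, let $v\in\mathcal B_j$ be the restriction of $v^{(j)}$ to the component of $j$ within $N[j]$. Put $g=v^{(j)}-v$, so that $\|g\|_\infty\ge\theta$.

All but $kd+1$ rows $i$ satisfy $i\ne j$ and $R_{i,N[j]}=0$. In such a row, $(Wg)_i=-(Wv)_i$. Also $|W_{ia}|\le h+\delta$ throughout the support of $v$ or throughout that of $g$. Hence $|(Wg)_i|\le2Kh<\mu\theta$, contradicting rigidity.

It therefore suffices to search linked sets of at most $d$ nodes that contain $j$. Their number is bounded independently of $p$, as is the number of supports in Step 2. Each candidate needs polynomially many linear programs.

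For Remark 2, the equation $(Wv^{(j)})_l=0$ for $l\ne j$ gives
$$|W_{lj}/W_{ll}+v^{(j)}_l|\le\bar\theta\omega\le\theta/4.$$
Thresholding $-\widehat\Sigma_{lj}/\widehat\Sigma_{ll}$ at $\theta/2$ thus returns $\operatorname{sign}(v^{(j)}_l)$ whenever $R_{lj}=0$. The true pattern differs from the result in at most $k$ places. So Steps 1 and 2 each have $p^{O(k)}$ candidates. ∎

## D Proofs of Rigidity

In both proofs, fix $v\in\mathcal B_j$ with $\|v\|_0\le|N[j]|$ and $v\ne v^{(j)}$.

**Proof of Proposition 1.** Let $g=v-v^{(j)}$ and $z=Wg$, and put
$$U=\{l:\ |g_l|\ge\theta\|g\|_\infty/(2\bar\theta)\}.$$
Since $\|g\|_\infty\le2\bar\theta$, the set $U$ contains every node where exactly one of $v$ and $v^{(j)}$ vanishes. So $g$ vanishes outside $U\cup N(j)$.

The set $U$ also meets $N(j)$. Indeed, either $v$ vanishes at a neighbor of $j$, or $v$ has support $N[j]$ and $g$ is supported on $N(j)$. For $l\in U$,
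$$|z_l|\ge W_{ll}\big(|g_l|-\omega\|g\|_\infty\big)\ge\frac{\theta}{4K}\|g\|_\infty.$$

While $|U|\le s$, take $w\notin U\cup N(j)$ with a unique neighbor $a\in U$. Then $(Jz)_w=g_w=0$. Lemma 1(i) gives $b\notin U$ with $|z_b|\ge(\theta/K)|z_a|$, and we add $b$ to $U$. After at most $s$ additions, $|U|>s$. This proves rigidity.

For the second claim, let $|U|\le s$ and $l\in U\cap N(j)$. Join nodes of $U$ at distance at most two, and let $U'$ be the component of $l$. It lies within distance $2s-1$ of $j$.

- In a tree, let $a\in U'$ be farthest from $j$, and let $w$ be a child of $a$.
- In a lattice, use the lexicographic order or its reverse, so that $l>j$. Let $a$ be the largest element of $U'$, and let $w$ be $a$ plus the largest generator.

In both cases $w\notin N(j)$, and $a$ is the only node of $N[w]$ in $U'$. Any node of $N[w]\cap U$ is within distance two of $a$, and so belongs to $U'$. Thus $N[w]\cap U=\{a\}$. ∎

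**Proof of Proposition 2.** Let $u=Wv$. It agrees with $W(v-v^{(j)})$ except at $j$. By (3), it suffices to find $(d_0-1)^r$ entries of $u$ of the required size.

Under (i), $|u_j|\ge W_{jj}(1-\bar\theta\omega)\ge1/(2K)$, and we set $a=j$. Under (ii), the identity $1=J_{jj}\langle v^{(j)},u\rangle$ gives a node $a\in N[j]$ with $|u_a|\ge K^{-2}$. Let $A=\operatorname{supp}(v)\setminus\{a\}$. In both cases,
$$|u_a|\ge1/(2K^2),\qquad|A|\le|N(a)|+d_0-3.$$
Root the tree at $a$. All nodes used below are within distance $2r+4$ of $a$.

*Case 1: exactly $q\ge1$ neighbors of $a$ lie outside $A$.* Their subtrees contain at most $q+d_0-3$ nodes of $A$. So one of these subtrees, with root $l$, contains at most $d_0-2$.

Since $(Ju)_l=0$, Lemma 1(i) gives a node $b$, equal to $l$ or to a child of $l$, with $|u_b|\ge(\theta/K)|u_a|$. At least $d_0-1$ branches descend from $b$, and one of them avoids $A$. By Lemma 1(ii), it contains $(d_0-1)^r$ entries of $u$ of magnitude at least $(\theta/K)^{r+2}/(2K^2)$. This suffices because $\|v-v^{(j)}\|_\infty\le2$.

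*Case 2: $N(a)\subseteq A$.* Let $g=v-v_av^{(a)}$ and $z=Wg$. Then $g$ is supported on $A$, and $z=u$ except at $a$. Some $l\in N(a)$ has
$$|g_l|\ge\tfrac12(1-\bar\theta^2)\|v-v^{(j)}\|_\infty.$$
Indeed, if $a=j$, then $A=N(j)$ and $g=v-v^{(j)}$. If $a\ne j$, then $g_j=1-v_av^{(a)}_j\ge1-\bar\theta^2$.

Since $g_l=J_{ll}\langle v^{(l)},z\rangle$, some $b\in N[l]$ has $|z_b|\ge|g_l|/K^2$. If $b=a$, the equation $\langle v^{(a)},z\rangle=0$ lets us replace $b$ by a neighbor of $a$, at the cost of a factor $K$. Thus some $b$ at depth one or two has $|z_b|\ge|g_l|/K^3$.

At most $d_0-3$ nodes of $A$ lie outside $N(a)$, so some branch descending from $b$ avoids $A$. Lemma 1(ii) completes the proof. ∎

## E Proof of Theorem 3

Let $A_G$ be the adjacency matrix of $G$. Put $W=(I-2\theta A_G)^{-1}$ and $\rho=2\theta d\le1/50$. For $t\in(0,1]$ and $j\in V$, define
$$T_j=I+te_je_j^T,\qquad W^{[j]}=T_jWT_j,\qquad J^{[j]}=(W^{[j]})^{-1}.$$
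The graph of $J^{[j]}$ is $G$, and its diagonal entries are at most one. Its normalized columns have off-diagonal magnitudes in $\{0\}\cup[\theta,4\theta]$ and $\ell_1$ norm at most $1+2\rho$. The Neumann series gives $|||W^{[j]}|||_\infty\le4/(1-\rho)\le5$ and $\omega\le2\rho/(1-\rho)\le1/16$.

The matrix $W^{[j]}-W$ is supported on row and column $j$. Let $R^{[j]}$ be its restriction to pairs in the ball of radius $r_0$ around $j$, including the diagonal. It has at most $k$ nonzero entries per row. Then
$$\Sigma^{[j]}:=W^{[j]}-R^{[j]}=W+t(e_jy^T+ye_j^T),$$
where $y$ is the restriction of $W_j$ to the complement of that ball.

Only powers of $A_G$ above $r_0$ contribute to $y$, so $\|y\|_2\le2\rho^{r_0+1}$. Hence $\Sigma^{[j]}\succ0$, and all the stated conditions hold. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma^{[j]})^{\otimes n}\,\big\|\,\mathcal N(0,W)^{\otimes n}\big)=O(nt^2\rho^{2r_0+2}).$$

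Choose $t=c'\min\{1,\rho^{-(r_0+1)}\sqrt{\log p/n}\}$, with $c'$ small enough that this divergence is at most $\frac14\log p$. By Fano's inequality, every rule for identifying $j$ fails with probability at least $1/2$ for some $j$.

For $i\ne j$, we have $J^{[i]}_{jj}-J^{[j]}_{jj}=1-(1+t)^{-2}\ge3t/4$ and $R^{[j]}_{jj}-R^{[i]}_{jj}\ge2t$. An estimate of either component with error below $3t/8$ would therefore identify $j$. ∎
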